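# Sharp Rates for Differentially Private Sparse Reward Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models for reinforcement learning from human feedback (RLHF) are fitted to preference data that must often stay private. We study the estimation of an $s$-sparse reward parameter in $\mathbb R^d$ from $n$ Bradley–Terry–Luce comparisons. Ding et al. obtained squared error $\widetilde O(s/n+s^2/n^2\varepsilon^2)$ under Sample-DP. Under Label-DP, their upper and lower bounds on the privacy cost differ by a factor of $n$. We close this gap and determine the logarithmic factors. Under pure privacy of either kind, the minimax risk is, up to constants,
$$\frac{s\log(ed/s)}{n}+\frac{s^2\log^2(ed/s)}{n^2\varepsilon^2}$$
whenever this is at most one. A Label-DP algorithm running in time $O(nd)$ attains it up to one logarithm in the second term. Approximate privacy gives a different answer. For sub-Gaussian features, polynomially small $\delta$, and $d/s\ge n^{\Omega(1)}$, the rate under either notion is
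$$\frac{s\log(ed/s)}{n}+\frac{s^2+s\log^2(1/\delta)}{n^2\varepsilon^2},$$
so the privacy cost does not depend on $d$. For such features and all smaller $\delta$, our bounds match within a factor $\log(es)$.

## 1 Introduction

In RLHF, a reward model is learned from pairwise comparisons and then used to tune a language model. Comparisons are expensive and sensitive, and the feature dimension is large. This motivates sparse reward models trained under differential privacy (DP). One may protect the whole record (Sample-DP) or only the annotator's choice (Label-DP).

Ding, Lei, Zhang, Liu and Wang [1] introduced this problem. Their Sample-DP bounds leave the logarithmic factors undetermined, and these factors carry all the dependence on $d$ and $\delta$. For Label-DP, they prove that randomized response has privacy cost $\widetilde O(s/n\varepsilon^2)$, while their general lower bound is $\Omega(s/n^2\varepsilon^2)$. They leave open whether a better Label-DP mechanism exists.

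> *What is the exact cost of privacy in sparse reward estimation, and is it smaller when only labels are protected?*

Write $L=\log(ed/s)$, $H=sL$ and $\ell=\log(1/\delta)$, with $\ell=\infty$ when $\delta=0$. Our answer involves
$$\Phi=s\min\{L,\ell\}\min\{H,\ell\}=\begin{cases}s\ell^2,&\ell\le L,\\ H\ell,&L\le \ell\le H,\\ H^2,&\ell\ge H.\end{cases}$$

**Table 1.** The coefficient $P$ in the privacy term $P/n^2\varepsilon^2$. Every new upper bound listed has statistical term $H/n$. The second row takes $\delta=n^{-\Theta(1)}$ and $d/s\ge n^{\Omega(1)}$. The mark † indicates sub-Gaussian features.

| Setting | Upper [1] | Lower [1] | Upper (here) | Upper in time $O(nd)$ (here) | Lower (here) |
|---|---|---|---|---|---|
| $\varepsilon$-Label-DP | $\widetilde O(sn)$ | $s$ | $H^2$ | $H^2\log(e/\varepsilon)$ | $H^2$ |
| $(\varepsilon,\delta)$-Sample-DP | $\widetilde O(s^2)$ | $\widetilde\Omega(s^2)$ | $s^2+s\ell^2$ † | $s^2\ell+s\ell^2\log^3(e+\ell)$ | $s^2+s\ell^2$ |

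Our contributions are the following.

- **The Label-DP rate.** Every Label-DP estimator has risk $\gtrsim\min\{1,H/n+(s^2+\Phi)/n^2\varepsilon^2\}$. For $\delta=0$ we match this up to constants, with an estimator that also protects the features.
- **The dependence on $\delta$.** We attain the privacy term $(s^2+\Phi)/n^2\varepsilon^2$ throughout the range of $\delta$, using a support-selection procedure with privately chosen thresholds. Corollary 4.5 lists the regimes where the statistical term is optimal at the same time.
- **Efficient estimators.** We give a linear-time pure Label-DP estimator that improves on randomized response. We also give a linear-time Sample-DP estimator whose privacy term is free of $d$.

## 2 Related Work

**Private reward learning.** Chowdhury, Zhou and Natarajan [2] studied dense reward estimation under Label-DP, and [1] treated the sparse case. Cho and Sun [3] bound the suboptimality of policies built from private rewards. In nonparametric problems, Zhao et al. [4] found that central Label-DP and full DP have the same rates.

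**Private sparse learning.** For sparse means and linear regression, the corrected version of Cai, Wang and Zhang [5] has privacy coefficient $(s\log d)^2\ell$ in the upper bound, up to further logarithms. Its lower bound is about $\min\{H,\ell\}^2$. The 2026 revision of [6] states the lower bound $H^2/\log(en)$ for sparse generalized linear models, under its own hypotheses. We do not use that result. In our model the coefficient is $H^2$ when $\delta=0$, and it can be much smaller than $H^2/\log(en)$ when $\delta$ is polynomially small.

Gu and Cai [7] found three regimes in $\delta$ for exact support recovery under a minimum-signal condition. They optimize over the number of swapped coordinates, and the choice of block size in our lower bound is analogous. We assume no minimum signal, so many coordinates may lie near any fixed threshold. The $\log d$ lower bound for top-$k$ selection [8] uses dense means and does not apply here. For Gaussian sparse means, pure-DP rates follow from private hypothesis selection [9, 10]. A polynomial-time estimator, with a statistical term quadratic in $s$, is given in [11].

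**Techniques we build on.** Algorithm 1 adapts private hypothesis selection [9]. Algorithm 2 is iterative hard thresholding (IHT) [12]. Algorithm 3 repairs a shrinking set of coordinates, as Ghazi, Kumar and Manurangsi [13] do for query answering, and ends with the GAP-MAX method [14, 9]. Theorem 4.2 combines the bounded noise of Dagan and Kur [15] with thresholding at an order statistic, as in Durfee and Rogers [16].

The idea of making a sequence of exponential mechanisms purely private by Laplace smoothing of the input is due to Zou [17]. Algorithm 4 applies it to labels. Our lower bound uses couplings [18] and the score attack [6].

## 3 Preliminaries

The data $D=\{(x_i,y_i)\}_{i=1}^n$ are i.i.d. Here $x_i\in[-1,1]^d$ is the difference between the features of two responses, and $y_i\in\{0,1\}$ records the preferred one. The Bradley–Terry–Luce model is
$$\mathbb P(y=1\mid x)=\sigma(\langle x,\theta^*\rangle),\qquad \sigma(z)=1/(1+e^{-z}).$$

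**Assumption 3.1 (Boundedness and curvature).**
(a) $\theta^*\in\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_2\le B\}$.
(b) $\mathbb E[xx^\top]\preceq\gamma I$.
(c) $\mathbb E[\sigma'(\langle x,\theta\rangle)xx^\top]\succeq\alpha I$ whenever $\|\theta\|_2\le B$.

These are the hypotheses used in the proofs of [1]. There, (c) is Fact B.1 and is presented as a consequence of covariance bounds. It has to be assumed, as the following example shows.

Let $d=s$ be even. With probability $1/s$ let $x=\pm\mathbf 1$, and otherwise let $x$ be a uniform sign vector with zero sum. Then $\mathbb E[xx^\top]=I$. The parameters $B\mathbf 1/\sqrt s$ and $B\mathbf 1/(2\sqrt s)$ give samples at total variation distance at most $(n/s)e^{-B\sqrt s/2}$. So even non-private estimators have risk $\Omega(B^2)$ for $n\le e^{B\sqrt s/2}$.

Among our upper bounds, only Theorem 4.1(c) uses the next assumption.

**Assumption 3.2 (Sub-Gaussian features).** $\mathbb E\exp(\langle x,\xi\rangle^2/\nu^2)\le2$ for all unit vectors $\xi$.

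**Definition 3.3.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for all events $E$ and adjacent $D,D'$. For **Sample-DP**, adjacent datasets differ by replacing one record. For **Label-DP**, they differ in one label. Sample-DP implies Label-DP.

**Conventions.** Throughout, $n\ge2$, $0<\varepsilon\le1$, and $0\le\delta\le n^{-1-c_0}$ for a fixed $c_0>0$. This is the range of $\delta$ in the Sample-DP lower bound of [1]. Constants depend only on $B,\alpha,\gamma,c_0$, and on $\nu$ where it is assumed. The risk is $\mathbb E\|\hat\theta-\theta^*\|_2^2$. We write $\|w\|_{(k)}=\max_{|S|\le k}\|w_S\|_2$ and
$$k_0=\min\{s,\lceil \ell/L\rceil\},\qquad \chi=\min\{k_0,\log(es/k_0)\}.$$
Checking the three regimes gives
$$\Phi\asymp (s/k_0)\min\{k_0L,\ell\}^2.\tag{1}$$

## 4 Differentially Private Sparse RLHF

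We first give Sample-DP estimators. We then give an efficient Label-DP estimator and a lower bound covering both notions.

The algorithms use $\vartheta=\alpha/\gamma\le1/4$, $s'=\lceil s/\vartheta^2\rceil$ and $k_*=s+s'$. The integer $m$ is the smallest number of the form $2^ik_0$ that is at least $C_1s$. The constants $C_1$ and $C_2$ are taken large, in that order.

### 4.1 Sample-DP

For pure privacy we use the score
$$\mathsf S(\theta)=\sup_{\|v\|_0\le2s}\Big|\frac1n\sum_{i=1}^n\operatorname{sgn}\langle x_i,v\rangle\,\big(y_i-\sigma(\langle x_i,\theta\rangle)\big)\Big|,\qquad\operatorname{sgn}0=1.$$
Its sensitivity is at most $2/n$.

> **Algorithm 1: Minimum-distance sampling.** Input: a public set $J\subseteq[d]$.
> 1. Set $h=s\log(e\max\{|J|,s\}/s)$ and $r=h/(n\varepsilon)$.
> 2. Take a maximal $r$-separated subset $\mathcal N$ of $\{\theta\in\Theta:\operatorname{supp}\theta\subseteq J\}$.
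> 3. Output $\theta\in\mathcal N$ with probability proportional to $\exp(-n\varepsilon\,\mathsf S(\theta)/4)$.

Our iterative estimators share one outer loop. For an iterate $\theta$ and a batch of size $N$, put
$$r_i=y_i-\sigma(\langle x_i,\theta\rangle),\qquad \hat g=\frac1N\sum_ir_ix_i,\qquad g=\mathbb E\hat g.$$
An *oracle* returns a private estimate $\tilde g$ of $g$.

> **Algorithm 2: IHT with growing batches.** Input: an oracle and a number $P$.
> 1. Set $\theta^0=0$, $\rho_t=B(1-2\vartheta)^t$ and $N_t=\lceil C_2(H/\rho_t^2+\sqrt P/(\varepsilon\rho_t))\rceil$.
> 2. While $N_t$ unused records remain, call the oracle on them with $(\theta^t,\rho_t)$. Keep the $s'$ largest entries in magnitude of $\theta^t+(4/\gamma)\tilde g$, and project onto the ball of radius $B$ to get $\theta^{t+1}$.
> 3. Output the last iterate.

To remove $d$ from the privacy cost, we must locate the large coordinates of a vector $w^*$ without choosing among all supports. A thresholded support can be released cheaply if few coordinates lie near the threshold. We therefore give each coordinate its own threshold, $2t$ or $4t$, and choose these privately. If at most $m$ coordinates exceed $t$, only $m$ of the choices matter.

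We access $w^*$ through *probes*. Let $\kappa_k$ be either identically $1$ or equal to $\min\{\sqrt k,\sqrt{\log(em/k)}\}$. A probe at level $k$ is a family of statistics $\Delta_k(w)\ge0$, indexed by $w$ in a fixed set $\mathcal W\subseteq\mathbb R^d$. Each has sensitivity at most $A\kappa_k/N$ on datasets of size $N$, for a constant $A$. On a given dataset, the probe is *$\eta$-accurate* for $w^*\in\mathcal W$ if
$$\Delta_k(w^*)\le\eta\quad\text{and}\quad\Delta_k(w)\ge\|w-w^*\|_{(k)}-\eta\quad\text{for all }w\in\mathcal W.$$
If $F\ge0$ is 1-Lipschitz for $\|\cdot\|_{(k)}$, its *proxy* is
$$\widehat F=\inf_{w\in\mathcal W}\{F(w)+\Delta_k(w)\}.$$
The proxy always has sensitivity at most $A\kappa_k/N$. Accuracy gives $|\widehat F-F(w^*)|\le\eta$.

The levels and their weights are
$$\mathcal K=\{k_0\}\cup\{2^ik_0:i\ge1,\ m^{1/3}\le2^ik_0\le m\},\qquad \omega_k=\tfrac1{50}\big[(k/m)^{1/8}+(k_0/k)^{1/8}\big].$$
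Thus $\sum_{k\in\mathcal K}\omega_k\le1/2$. Let $k^+$ be the next larger level after $k$, with $m^+=m$.

> **Algorithm 3: Selection with private thresholds.** Input: probes and a scale $t>0$.
> 1. Start with $\tau=(2t,\dots,2t)$. Define $V_j(\tau,w)=\big(t-\big||w_j|-\tau_j\big|\big)_+$.
> 2. For $k\in\mathcal K$ in decreasing order:
>    - Make $\lceil4\ell(2em/k^+)^{k^+}\rceil$ copies of $\tau$. In each copy, independently switch each entry between $2t$ and $4t$ with probability $k^+/(2m)$.
>    - Replace $\tau$ by a copy $\tau'$ chosen by the exponential mechanism with budget $\omega_k\varepsilon$. The score is the proxy of $\|V(\tau',\cdot)\|_{(k)}$.
> 3. For $J\subseteq[d]$, let $U_j(J,w)$ be $(\tau_j-|w_j|)_+$ if $j\in J$, and $(|w_j|-\tau_j)_+$ otherwise.
> 4. Select $J$ by Lemma A.2 with budget $(\varepsilon/2,\delta)$ and $Q=2^{k_0-1}\sum_{i<k_0}\binom di$. The score is the proxy of $\|U(J,\cdot)\|_{(k_0)}$. Output $\emptyset$ if nothing is released.

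**Theorem 4.1.** Suppose Assumption 3.1 holds.

(a) Algorithm 1 with $J=[d]$ is $\varepsilon$-Sample-DP and has risk
$$\lesssim \frac Hn+\frac{H^2}{n^2\varepsilon^2}.$$

(b) There is an $(\varepsilon,\delta)$-Sample-DP estimator with risk
$$\lesssim \frac{s}{k_0}\cdot\frac Hn+\frac{s^2+\Phi}{n^2\varepsilon^2}.$$

(c) If Assumption 3.2 also holds, there is an $(\varepsilon,\delta)$-Sample-DP estimator with risk
$$\lesssim \frac Hn+\frac{s^2+\chi\Phi}{n^2\varepsilon^2}.$$

No initialization or sample-size condition is needed. These estimators are not computationally efficient, but the next one is.

**Theorem 4.2.** Under Assumption 3.1, for $\delta>0$ there is an $(\varepsilon,\delta)$-Sample-DP estimator that uses $O(nd)$ arithmetic operations and scalar random draws, and has risk
$$\lesssim\frac Hn+\frac{s^2\ell+s\ell^2\log^3(e+\ell)}{n^2\varepsilon^2}.$$

### 4.2 Label-DP

Randomized response gives every debiased label a variance of order $\varepsilon^{-2}$. We perturb only a fraction $p$ of the labels, and obtain the remaining privacy from a smooth selection rule. Set
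$$p=\min\{1,\max\{\varepsilon^2,H/n\}\},\qquad\Lambda=\log(e/p),\qquad\varepsilon_0=\varepsilon/7.$$

> **Algorithm 4: Smoothed-label oracle.** Set $\beta=N\varepsilon_0/\sqrt{m\Lambda}$.
> 1. Draw independent $\zeta_i$, equal to $0$ with probability $1-p$ and distributed as $\mathrm{Lap}(1/\varepsilon_0)$ otherwise. Put $\bar g=\frac1N\sum_i(r_i+\zeta_i)x_i$.
> 2. Pick $\min\{m,d\}$ coordinates one at a time without replacement, with probabilities proportional to $\cosh(\beta\bar g_j)$. Call this set $J$.
> 3. Output $\tilde g_j=\bar g_j+\mathcal N(0,\beta^{-2})$ for $j\in J$, and $\tilde g_j=0$ otherwise.

**Theorem 4.3.** Algorithm 2 with this oracle and $P=\Lambda H^2$ is $\varepsilon$-Label-DP and uses $O(nd)$ operations. Under Assumption 3.1, its risk is
$$\lesssim\frac Hn+\frac{\Lambda H^2}{n^2\varepsilon^2}.$$

**Remark.** For $n\ge H$ we have $\Lambda\le\log(en/H)$. The privacy term therefore improves on the randomized-response rate $H/n\varepsilon^2$ by a factor of at least $(n/H)/\log(en/H)$.

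**Theorem 4.4.** Let $x$ be uniform on $\{\pm1\}^d$. Every $(\varepsilon,\delta)$-Label-DP estimator satisfies
$$\sup_{\theta^*\in\Theta}\mathbb E\|\hat\theta-\theta^*\|_2^2\ \gtrsim\ \mathfrak R:=\min\Big\{1,\ \frac Hn+\frac{s^2+\Phi}{n^2\varepsilon^2}\Big\}.$$

This design satisfies both assumptions with $\gamma=1$, $\nu=2$ and $\alpha=\sigma'(4B)/2$. For the curvature, Cauchy–Schwarz and Chebyshev give $\mathbb E[\langle x,u\rangle^2\,\mathbf 1\{|\langle x,\theta\rangle|>4B\}]\le\sqrt3/4$ for unit $u$. Comparing Theorems 4.1 and 4.4 yields the following.

**Corollary 4.5.** Fix $\gamma\ge1$, $\alpha\le\sigma'(4B)/2$ and $\nu\ge2$. Under both Sample-DP and Label-DP, the minimax risk is $\asymp\mathfrak R$ in these cases:

1. over the class in Assumption 3.1, if $\delta\le e^{-H}$ (including $\delta=0$) or $n\varepsilon^2L\le1$;
2. over the class in Assumptions 3.1 and 3.2, if $\ell\lesssim L$, or $\ell\gtrsim H$, or $\chi\Phi\lesssim s^2$.

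Over the second class, the minimax risk always lies between $c\,\mathfrak R$ and $C\,\mathfrak R\log(es)$.

## 5 Conclusion

In the regimes of Corollary 4.5, protecting labels costs the same as protecting whole records, up to constants. The privacy coefficient is $H^2$ under pure DP. With sub-Gaussian features in high dimension, it falls to $s^2+s\log^2(1/\delta)$ for polynomially small $\delta$.

Some gaps remain. We do not know whether the factor $\chi$, or the sub-Gaussian assumption in Theorem 4.1(c), can be removed. Our efficient estimators lose logarithmic factors, and we have not optimized the dependence on $B,\alpha,\gamma$.

## Appendix A. Supporting Lemmas and Facts

All our estimators lie in the ball of radius $B$. When proving upper bounds we may therefore assume $n\ge H$ and discard events of probability $O(1/n)$.

**Fact A.1.**

(i) [19] Given $M$ scores of sensitivity $\Delta$, sampling with probability proportional to $\exp(-\varepsilon\cdot\text{score}/(2\Delta))$ is $\varepsilon$-DP. With probability at least $1-e^{-u}$, the chosen score is within $2\Delta(\log M+u)/\varepsilon$ of the minimum.

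(ii) [15, Theorem 1.1] If $\varepsilon\le1$ and $\log2\le\ell\le M/(\log^2M\,\log^4\log M)$, then $M$ queries of sensitivity $\Delta$ can be released with $(\varepsilon,\delta)$-DP by adding i.i.d. noise bounded by $C\Delta\sqrt{M\ell}/\varepsilon$.

**Lemma A.2 (Gap selection, after [14, 9]).** Given finitely many scores of sensitivity $\Delta$ and a public $Q\ge1$, there is an $(\varepsilon,\delta)$-DP mechanism with the following property. Suppose $G\ge C\Delta(\log Q+\ell)/\varepsilon$ and at most $Q$ candidates score within $G$ of the minimum. Then it releases one of these candidates with probability at least $1-3\delta^4$.

*Proof.* Colour the candidates independently and uniformly with $\lceil Q^2\delta^{-4}\rceil$ colours. Choose a nonempty colour class by the exponential mechanism with budget $\varepsilon/2$, scoring each class by its minimum. Let $\Gamma$ be the gap between the two best scores in that class, with $\Gamma=\infty$ for a singleton. Release its best candidate if
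$$\Gamma+\mathrm{Lap}(4\Delta/\varepsilon)>2\Delta+4\Delta\ell/\varepsilon.$$

The gap has sensitivity $2\Delta$. If adjacent datasets have the same best candidate, this step satisfies the $\varepsilon/2$-DP inequality. Otherwise both gaps are at most $2\Delta$, and each dataset releases with probability at most $\delta/2$. This proves privacy.

Except with probability $2\delta^4$, the near-optimal candidates get distinct colours and the chosen class has score within $G/2$ of the minimum. Then $\Gamma\ge G/2$, and the test fails with probability at most $\delta^4$. ∎

**Lemma A.3.** There are a constant $c_1>0$ and a random variable $Z\ge0$ such that $\mathbb P(Z>C\sqrt{(H+u)/n})\le e^{-u}$ for all $u>0$, and
$$c_1\|\theta-\theta^*\|_2-Z\le\mathsf S(\theta)\le\sqrt\gamma\,\|\theta-\theta^*\|_2+Z\qquad\text{for all }\theta\in\Theta.$$

*Proof.* Let $Z$ be the supremum over $\theta\in\Theta$ and $v$ of the deviation of the average in $\mathsf S$ from its mean. Write
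$$\sigma(z)=\int_0^1\mathbf 1\{z>\sigma^{-1}(q)\}\,dq.$$
Then $Z$ is at most six times the uniform deviation over intersections of at most two sets, each being $\{y=1\}$ or a halfspace with a $2s$-sparse normal.

By Sauer's lemma, such halfspaces cut at most $e^{2H}(eM/(2s+1))^{2s+1}$ subsets from $M\ge2s+1$ points. So the class of intersections has VC dimension $O(H)$. The VC bound [20, Theorem 8.3.23] gives $\mathbb EZ\lesssim\sqrt{H/n}$, and McDiarmid's inequality gives the tail.

The population supremum is attained at $v=\theta^*-\theta$. It equals
$$\mathbb E\,|\sigma(\langle x,\theta\rangle)-\sigma(\langle x,\theta^*\rangle)|\le\sqrt\gamma\,\|\theta-\theta^*\|_2.$$
For a lower bound, let $u$ be the unit vector along $\theta-\theta^*$ and put $X=\langle x,u\rangle$. Assumption 3.1(c) at $Bu$ gives $\mathbb E[\sigma'(BX)X^2]\ge\alpha$. Since $\sigma'(z)\le e^{-|z|}$,
$$\sigma'(BX)X^2\le\min\{B^{-2},|X|/B\}.$$
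Let $E$ be the event that $|\langle x,\theta\rangle|$ and $|\langle x,\theta^*\rangle|$ are both at most $R=2\sqrt{\gamma/\alpha}$. Chebyshev gives $\mathbb P(E^c)\le\alpha B^2/2$. Hence $\mathbb E[|X|\mathbf 1_E]\ge\alpha B/2$, and we may take $c_1=\sigma'(R)\alpha B/2$. ∎

**Lemma A.4.** The output of Algorithm 1 satisfies
$$\mathbb E\big[\|\hat\theta-\theta^*\|_2^2\mid D,J\big]\lesssim r^2+Z^2+\|\theta^*_{J^c}\|_2^2.$$

*Proof.* Put $b=\|\theta^*_{J^c}\|_2$. Some point of $\mathcal N$ is within $r+b$ of $\theta^*$. A volume bound on each support shows that at most $e^h(2j+1)^s$ points are within $jr$ of $\theta^*$. By Lemma A.3, the error lies in $((j-1)r,jr]$ with probability at most
$$\exp\Big\{h+s\log(2j+1)-\frac{n\varepsilon}4\big[c_1(j-1)r-\sqrt\gamma(r+b)-2Z\big]\Big\}.$$
Since $n\varepsilon r=h\ge s$, this is at most $e^{-c_1j/8}$ once $j\ge C(1+(b+Z)/r)$. Sum over $j$. ∎

**Lemma A.5.** Suppose the oracle satisfies one of the following for all $\|\theta\|_2\le B$, $0<\rho\le B$ and $N\le n$.

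**(I)** With $C$ independent of $C_1,C_2$, and $C'$ independent of $C_2$,
$$\mathbb E\|\tilde g-g\|_{(k_*)}^2\le C\frac{k_*}m\|\theta-\theta^*\|_2^2+C'\Big(\frac HN+\frac P{N^2\varepsilon^2}\Big).$$

**(II)** If $\|\theta-\theta^*\|_2\le\rho$ and $N\ge C_2(H/\rho^2+\sqrt P/(\varepsilon\rho))$, then $\|\tilde g-g\|_{(k_*)}\le\alpha\rho/4$ with probability $1-O(n^{-2})$.

Then Algorithm 2 has risk $\lesssim H/n+P/n^2\varepsilon^2$ and inherits the oracle's privacy guarantee.

*Proof.* Privacy holds because the batches are fixed in advance and disjoint.

Integrating the Hessian along the segment from $\theta$ to $\theta^*$ gives $g=M(\theta^*-\theta)$ with $\alpha I\preceq M\preceq(\gamma/4)I$. Therefore
$$\|g\|_2\le\tfrac\gamma4\|\theta-\theta^*\|_2,\qquad\|\theta+\tfrac4\gamma g-\theta^*\|_2\le(1-4\vartheta)\|\theta-\theta^*\|_2.\tag{2}$$
For any $w$, let $T$ index its $s'$ largest entries in magnitude, and let $S=\operatorname{supp}\theta^*$. Entries in $S\setminus T$ are no larger than those in $T\setminus S$, so $\|w_{S\setminus T}\|_2^2\le(s/s')\|w_{T\setminus S}\|_2^2$. It follows that $\|w_T-\theta^*\|_2\le(1+\vartheta)\|w-\theta^*\|_{(k_*)}$. Projection does not increase the error, so
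$$\|\theta^{t+1}-\theta^*\|_2\le(1+\vartheta)\Big[(1-4\vartheta)\|\theta^t-\theta^*\|_2+\tfrac4\gamma\|\tilde g-g\|_{(k_*)}\Big].$$

Thus errors at most $\rho_t$ for the iterate and $\alpha\rho_t/4$ for the oracle give error at most $\rho_{t+1}$. Under (II), this induction holds with probability $1-O(1/n)$, because there are at most $n$ rounds. Under (I), it holds in root mean square by Minkowski's inequality, once $C_1$ and then $C_2$ are large.

The batch sizes grow geometrically. At the stopping index $t$ we therefore have $n<\sum_{i\le t}N_i\lesssim H/\rho_t^2+\sqrt P/(\varepsilon\rho_t)$. This gives the claimed bound on $\rho_t^2$. ∎

**Lemma A.6.** If $W\in\mathbb R^d$ satisfies $\mathbb P(|W_j|>a\sqrt u+bu)\le2e^{-u}$ for all $j$ and $u>0$, then $\mathbb E\|W\|_{(m)}^2\lesssim m(a^2L+b^2L^2)$.

*Proof.* Put $q=a\sqrt L+bL$. Then $\|W\|_{(m)}^2\le mq^2+\sum_j(W_j^2-q^2)_+$. Integrating the tail gives $\mathbb E(W_j^2-q^2)_+\lesssim q^2e^{-L}$, and $de^{-L}\le m$. ∎

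**Lemma A.7 (Input smoothing, cf. [17]).** Let $f:\mathbb R\to(0,\infty)$ be smooth and bounded, with $(\log f)''\ge-2\varepsilon_0^2/\Lambda$. Let $\zeta$ be as in Algorithm 4, and put $F(y)=\mathbb Ef(y+\zeta)$. Then $|F'|\le7\varepsilon_0F$.

*Proof.* Write $F=(1-p)f+pf_1$, where $f_1$ is $f$ convolved with the Laplace density. Then $|f_1'|\le\varepsilon_0f_1$.

Fix $y$ and put $a=|f'(y)|/(\varepsilon_0f(y))$. Suppose $a\ge4$. Apply Taylor's bound to $\log f$ in the direction in which $f$ increases. This gives
$$\frac{f_1(y)}{f(y)}\ge\frac12\int_{\Lambda/2}^{\Lambda}e^{(a-1)z-z^2/\Lambda}\,dz\ge\frac14e^{(a-2)\Lambda/2}=\frac e{4p}e^{(a-4)\Lambda/2}\ge\frac a{6p}.$$
So in all cases $|f'|\le\varepsilon_0\max\{4f,6pf_1\}$. Hence $|F'|\le\varepsilon_0[4(1-p)f+7pf_1]\le7\varepsilon_0F$. ∎

## Appendix B. Main Proofs

### B.1 Proof of Theorem 4.1

**Part (a).** Privacy is Fact A.1(i). The risk bound is Lemma A.4 with $h=H$ and $\mathbb EZ^2\lesssim H/n$.

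If $\ell\ge H$, parts (b) and (c) follow from (a). Assume from now on that $\ell<H$. Then $\ell\le k_0L$, and (1) gives $\Phi\asymp s\ell^2/k_0\ge\ell^2$.

**Lemma B.1.** Algorithm 3 is $(\varepsilon,\delta)$-DP. Suppose that, on the given dataset:

- at most $m$ coordinates satisfy $|w^*_j|>t$;
- each probe is $\eta_k$-accurate for $w^*$, with $\eta_k\le\omega_kt\sqrt k/4$;
- $N\varepsilon t\ge CA(\sqrt m+\kappa_{k_0}\ell/\sqrt{k_0})$.

Then, with probability $1-O(n^{-2})$, the output satisfies $|J|\le3m$ and $\|w^*_{J^c}\|_{(k)}\le5t\sqrt k$ for all $k\ge k_0$.

*Proof.* Privacy follows by composition, since the sensitivity bounds hold on all datasets.

*Step 1: the budgets suffice.* We claim that every $k\in\mathcal K$ satisfies
$$\frac{\kappa_k}{\omega_k^2\sqrt k}\Big(k^+\log\frac{2em}{k^+}+\ell\Big)\lesssim\sqrt m+\frac{\kappa_{k_0}\ell}{\sqrt{k_0}}.\tag{3}$$
Note that $\omega_k^{-2}\lesssim\min\{(m/k)^{1/4},(k/k_0)^{1/4}\}$.

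If $k^+\le2k$, the first summand is $\lesssim\sqrt m\,(k/m)^{1/4}\log^{3/2}(2em/k)\lesssim\sqrt m$. Otherwise $k=k_0$ and $k^+<2m^{1/3}$. Since $\kappa_{k_0}\le\sqrt{k_0}$, it is then $\lesssim m^{1/3}\log(2em)\lesssim\sqrt m$.

The second summand is $\lesssim\kappa_k(k_0/k)^{1/4}\ell/\sqrt{k_0}$, so we need $\kappa_k(k_0/k)^{1/4}\lesssim\kappa_{k_0}$. This is clear if $k=k_0$ or $\kappa\equiv1$. Otherwise $k\ge m^{1/3}$. The left side is then at most $\sqrt{\log(em/k_0)}$, and also at most $\sqrt{\log(em)}\,m^{-1/12}k_0^{1/4}\lesssim\sqrt{k_0}$. This proves (3).

*Step 2: few coordinates stay near their thresholds.* Call $j$ *heavy* if $|w^*_j|>t$. Other coordinates have $V_j(\tau,w^*)=0$ under either threshold. If $V_j(\tau,w^*)>0$, switching $\tau_j$ makes it zero.

Let $b_k=t\sum_{k'\in\mathcal K,\,k'>k}\omega_{k'}$. We show by induction that, before level $k$, at most $k^+$ coordinates have $V_j(\tau,w^*)>b_k$. This holds at $k=m$.

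Among the heavy coordinates, a given copy switches exactly the offending ones with probability at least
$$\Big(\frac{k^+}{2m}\Big)^{k^+}\Big(1-\frac{k^+}{2m}\Big)^m\ge\Big(\frac{k^+}{2em}\Big)^{k^+}.$$
So, except with probability $\delta^4$, some copy has $\|V\|_\infty\le b_k$. By Fact A.1(i) and (3), except with a further probability $\delta^4$, the selected copy satisfies
$$\|V\|_{(k)}\le b_k\sqrt k+2\eta_k+\frac{CA\kappa_k}{\omega_kN\varepsilon}\Big(k^+\log\frac{2em}{k^+}+\ell\Big)\le(b_k+\omega_kt)\sqrt k.$$
Hence fewer than $k$ coordinates have $V_j>b_k+\omega_kt$, which continues the induction. After the last level, all but at most $k_0-1$ of the values $|w^*_j|$ are at distance at least $t/2$ from their thresholds.

*Step 3: release.* The set $J^*=\{j:|w^*_j|>\tau_j\}$ has $U(J^*,w^*)=0$ and $|J^*|\le m$. Put $G=t\sqrt{k_0}/4$, and note that $\eta_{k_0}\le t\sqrt{k_0}/100$. Any $J$ whose proxy is within $G$ of the minimum satisfies
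$$\|U(J,w^*)\|_{(k_0)}\le G+2\eta_{k_0}<t\sqrt{k_0}/2.\tag{4}$$
Outside the exceptional coordinates of Step 2, such a $J$ differs from $J^*$ in at most $k_0-1$ places. So there are at most $Q$ such sets, each of size at most $3m$.

If $k_0=1$, then $Q=1$. Otherwise $k_0L\le2\ell$, so $\log Q\le2\ell+k_0\log(2m/k_0)$. In both cases (3) shows that Lemma A.2 applies.

For $j\notin J$ we have $|w^*_j|\le4t+U_j(J,w^*)$. Together with (4) and $\|\cdot\|_{(k)}\le\sqrt{k/k_0}\,\|\cdot\|_{(k_0)}$, this gives $\|w^*_{J^c}\|_{(k)}\le5t\sqrt k$. The total failure probability is at most $(2|\mathcal K|+3)\delta^4=O(n^{-2})$. ∎

**Part (b).** Take $N=n$, $\mathcal W=\Theta$, $w^*=\theta^*$, $\kappa\equiv1$ and $\Delta_k=\mathsf S/c_1$. By Lemma A.3, these probes are $(Z/c_1)$-accurate, and $Z\lesssim\sqrt{H/n}$ except with probability $\delta^4$. Since $\omega_k\sqrt k\ge\sqrt{k_0}/50$, Lemma B.1 applies with budget $(\varepsilon/2,\delta)$ and
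$$t=C\Big(\sqrt{\frac H{nk_0}}+\frac{\sqrt s+\ell/\sqrt{k_0}}{n\varepsilon}\Big).$$
It gives $|J|\lesssim s$ and $\|\theta^*_{J^c}\|_2\le5t\sqrt s$. Now run Algorithm 1 on $J$ with budget $\varepsilon/2$. Here $h\lesssim s$, so Lemma A.4 bounds the risk by $C(s^2/n^2\varepsilon^2+H/n+st^2)$. This is the claim.

**Part (c).** We build an oracle satisfying condition (II) of Lemma A.5 with $P=s^2+\chi\Phi$. Take $\mathcal W=\mathbb R^d$, $w^*=\hat g$, $t=\gamma\rho/\sqrt m$ and $\kappa_k=\min\{\sqrt k,\sqrt{\log(em/k)}\}$.

*The probes.* Taking a $1/2$-net on each support gives a set $\mathcal U_k$ of $k$-sparse unit vectors with
$$\|w\|_{(k)}\le2\max_{\xi\in\mathcal U_k}|\langle\xi,w\rangle|,\qquad\log|\mathcal U_k|\lesssim kL\log(em/k).$$
Let $\psi_k$ clip to $[-A_0\kappa_k,A_0\kappa_k]$, where $A_0\ge1$ is a constant. Define
$$\Delta_k(w)=2\max_{\xi\in\mathcal U_k}\Big|\frac1N\sum_ir_i\psi_k(\langle x_i,\xi\rangle)-\langle\xi,w\rangle\Big|.$$
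Its sensitivity is at most $4A_0\kappa_k/N$. Put $Y_i=\langle x_i,\xi\rangle-\psi_k(\langle x_i,\xi\rangle)$. The probe is $\eta_k$-accurate for $\hat g$ with
$$\eta_k=2\max_{\xi\in\mathcal U_k}\Big|\frac1N\sum_ir_iY_i\Big|.$$

*Their accuracy.* If $\kappa_k=\sqrt k$, nothing is clipped and $\eta_k=0$. Otherwise put $\phi=k/m$. Assumption 3.2 and Cauchy–Schwarz give
$$\mathbb E[Y^2e^{|Y|}]\le C(\phi/e)^{A_0^2/(2\nu^2)}\le c_2^2\phi^2,$$
where $c_2$ can be made as small as we like by enlarging $A_0$. Since $|\mathbb E[r\mid x]|\le|\langle x,\theta-\theta^*\rangle|/4$, we get $|\mathbb E[rY]|\le c_2\sqrt\gamma\,\rho\phi/4$.

For $|z|\le1$ we have $\log\mathbb Ee^{zrY}\le z\,\mathbb E[rY]+z^2c_2^2\phi^2/2$. Apply Chernoff's bound with $z=\pm\rho/B$, take a union bound over $\mathcal U_k$, and use $\ell\le kL$. Except with probability $\delta^4$,
$$\eta_k\le c_2\sqrt\gamma\,\rho\phi+\frac{c_2^2\rho\phi^2}B+\frac{CmL\,\phi\log(e/\phi)}{N\rho}.$$
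Choose $c_2$ small and then $C_2$ large. Since $N\rho^2\ge C_2H$,
$$\eta_k\le\alpha\rho\,\phi^{5/8}/200\le\omega_kt\sqrt k/4.$$

*Selection.* Sub-Gaussian concentration over $\mathcal U_m$ gives, except with probability $\delta^4$,
$$\|\hat g-g\|_{(m)}\le C\sqrt{mL/N}\le\alpha\rho/12.\tag{5}$$
By (2), $\|\hat g\|_{(m)}\le\gamma\rho/2$, so fewer than $m$ coordinates of $\hat g$ exceed $t$ in magnitude. The last hypothesis of Lemma B.1 requires
$$N\varepsilon\rho\gtrsim m+\kappa_{k_0}\ell\sqrt{m/k_0}\asymp\sqrt P,$$
which holds for large $C_2$. Run Algorithm 3 with budget $(\varepsilon/2,\delta)$. It returns $|J|\le3m$ with
$$\|\hat g_{J^c}\|_{(k_*)}\le5\gamma\rho\sqrt{k_*/m}\le\alpha\rho/12,\tag{6}$$
by the choice of $C_1$.

*Estimation on $J$.* We have $\|\hat g_J\|_2\le\sqrt3\,\|\hat g\|_{(m)}\le\gamma\rho$. Take an $(\alpha\rho/36)$-net, of size $e^{O(m)}$, of the ball of radius $\gamma\rho$ in $\mathbb R^J$. Choose $\tilde g$ from it by the exponential mechanism with budget $\varepsilon/2$, scoring a point $z$ by the proxy of $w\mapsto\|z-w_J\|_{(m)}$. Except with probability $\delta^4$,
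$$\|\tilde g-\hat g_J\|_{(m)}\le\frac{\alpha\rho}{36}+2\eta_m+\frac{C(m+\ell)}{N\varepsilon}\le\frac{\alpha\rho}{12},\tag{7}$$
because $m+\ell\lesssim\sqrt P$. Adding (5), (6) and (7) proves (II). ∎

### B.2 Proof of Theorem 4.2

Let $b$ be the $(m+1)$-st largest of the $|\hat g_j|$, or $0$ if $m\ge d$. Put $q_j=\operatorname{sgn}(\hat g_j)(|\hat g_j|-b)_+$. Both $\hat g_j$ and $b$ have sensitivity $2/N$, so $q_j$ has sensitivity $4/N$. The vector $q$ is $m$-sparse on every dataset.

The oracle adds to all $d$ coordinates of $q$ the i.i.d. noise of Fact A.1(ii), calibrated for
$$M=\lceil2m+C\ell\log^3(e+\ell)\rceil$$
queries. For adjacent datasets, $q$ differs in at most $2m\le M$ coordinates. The other output coordinates are independent of these and have the same law under both datasets. So the oracle is $(\varepsilon,\delta)$-DP.

Since $b^2\le\|\hat g\|_{(m)}^2/m$,
$$\|\tilde g-\hat g\|_{(k_*)}^2\le\frac{2k_*}m\|\hat g\|_{(m)}^2+\frac{Ck_*M\ell}{N^2\varepsilon^2}.$$
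Hoeffding's inequality and Lemma A.6 give $\mathbb E\|\hat g-g\|_{(m)}^2\lesssim mL/N$. With (2), this proves condition (I) of Lemma A.5 for $P=sM\ell$. A round takes $O(Nd)$ operations. ∎

### B.3 Proof of Theorem 4.3

*Privacy.* Fix the features, a record $i$, and the perturbed labels of all other records. Also fix an outcome, consisting of the ordered picks and the released values. Let $f$ be the density of this outcome as a function of the real number $y_i+\zeta_i$.

Each pick contributes $\log\cosh(\beta\bar g_j)-\log\sum_{j'}\cosh(\beta\bar g_{j'})$ to $\log f$, where the sum is over the remaining coordinates. The first term is convex. The subtracted term is a log-sum-exp of affine functions with slopes at most $\beta/N$ in magnitude, so its second derivative is at most $\beta^2/N^2$. Each Gaussian factor contributes a second derivative of at least $-\beta^2/N^2$. Hence
$$(\log f)''\ge-2m\beta^2/N^2=-2\varepsilon_0^2/\Lambda.$$
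By Lemma A.7, after averaging over $\zeta_i$, the densities at $y_i=0$ and $y_i=1$ differ by a factor of at most $e^{\varepsilon}$. Averaging over the other perturbations preserves this.

*Utility.* We have $\mathbb Ee^{z\zeta}\le\exp(2pz^2/\varepsilon_0^2)$ for $|z|\le\varepsilon_0/2$. Chernoff's bound, Lemma A.6 and $p\le\varepsilon^2+H/N$ give
$$\mathbb E\|\bar g-g\|_{(m)}^2\lesssim\frac HN+\frac{pH}{N\varepsilon^2}+\frac{sL^2}{N^2\varepsilon^2}\lesssim\frac HN+\frac{H^2}{N^2\varepsilon^2}.\tag{8}$$

Next we bound $\bar g_{J^c}$, which vanishes if $m\ge d$. Assume $m<d$, condition on $\bar g$, and put $b=\sqrt{2/m}\,\|\bar g\|_{(m)}$. Call a pick *low* if $|\bar g_j|\le b$. Fewer than $m/2$ coordinates exceed $b$, so at least $m/2$ picks are low.

In a round whose remaining total weight is at least $de^{\beta b+u}$, a low pick has probability at most $e^{-u}$. Let $W=\sum_{j\notin J}\cosh(\beta\bar g_j)$. If $W\ge de^{\beta b+u}$, every round is of this kind. Markov's inequality, applied to the number of low picks in such rounds, gives
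$$\mathbb P(W\ge de^{\beta b+u})\le2e^{-u}.$$
Thus $T=(\log(W/d)-\beta b)_+$ has $\mathbb ET^2\le4$. The $i$-th largest unselected magnitude is at most
$$\beta^{-1}\log(2W/i)\le b+\beta^{-1}\big(\log(2d/i)+T\big).$$
Summing squares over $i\le k_*$ and adding the Gaussian noise gives
$$\mathbb E\|\tilde g-\bar g\|_{(k_*)}^2\le C\frac{k_*}m\,\mathbb E\|\bar g\|_{(m)}^2+\frac{C(k_*L^2+m)}{\beta^2}.$$
The last term is $\lesssim\Lambda H^2/N^2\varepsilon^2$. With (2) and (8), this proves condition (I) of Lemma A.5. A round takes $O((N+m)d)$ operations, and $m\lesssim N$. ∎

### B.4 Proof of Theorem 4.4

We prove the three terms separately. We use the standard Varshamov–Gilbert packing: for $1\le k\le d'$, there are at least $\max\{2,e^{ck\log(ed'/k)}\}$ unit $k$-sparse vectors in $\mathbb R^{d'}$ at pairwise distance at least $1/2$.

**The term $H/n$.** Scale the packing for $(k,d')=(s,d)$ by $a$, where $a^2=\min\{B^2,cH/n\}$. Each resulting sample law has Kullback–Leibler divergence at most $na^2/8$ from the law under $\theta=0$. For small $c$, the multiple-testing bound [21, Theorem 2.5] gives risk $\gtrsim a^2$.

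This proves the theorem when $n<s$ or $n$ is bounded. We may now assume that $n\ge s$, that $n\delta$ is below any fixed constant, and that $\log(1/(10n\delta))\gtrsim\ell$.

**The term $\Phi/n^2\varepsilon^2$.** Form $q=\lfloor s/k_0\rfloor$ disjoint blocks of $\lfloor d/q\rfloor$ coordinates each. In each block take a packing $\mathcal V$ of $k_0$-sparse unit vectors whose size $M$ satisfies
$$2\le M\le\frac1{10n\delta},\qquad\log M\gtrsim\min\{k_0L,\ell\}.$$
Draw $v_1,\dots,v_q$ independently and uniformly from $\mathcal V$. Set
$$\theta^*=a(v_1,\dots,v_q)\in\Theta,\qquad a=\min\Big\{\frac B{\sqrt q},\frac{\log M}{5n\varepsilon}\Big\}.$$
Let $a\hat v_b$ be the point of $a\mathcal V$ nearest to block $b$ of the estimate.

Fix $b$. Generate $D'$ with the same features as $D$ and with block $b$ of the parameter set to zero. Couple the labels through shared uniform variables. The expected number of differing labels is at most $na/4$, so with probability at least $0.9$ at most $2.5na$ differ.

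If at most $j$ labels differ, group privacy gives
$$\mathbb P(\mathcal M(D)\in E)\le e^{j\varepsilon}\big[\mathbb P(\mathcal M(D')\in E)+n\delta\big].$$
Since $D'$ is independent of $v_b$,
$$\mathbb P(\hat v_b=v_b)\le0.1+e^{2.5na\varepsilon}\Big(\frac1M+n\delta\Big)\le0.1+\frac{1.1}{\sqrt M}<0.88.$$
A wrongly decoded block contributes at least $a^2/16$ to the squared error. By (1), the risk is $\gtrsim qa^2\gtrsim\min\{1,\Phi/n^2\varepsilon^2\}$.

**The term $s^2/n^2\varepsilon^2$.** Restrict the parameter to the first $s$ coordinates and put $a=B/\sqrt s$. Draw $\theta$ from the density
$$\Pi(\theta)=\prod_{j\le s}a^{-1}\cos^2\big(\pi\theta_j/(2a)\big)\quad\text{on }[-a,a]^s.$$
It satisfies $\mathbb E\|\nabla\log\Pi\|_2^2=\pi^2s^2/B^2$. Project the estimate onto this cube, and let $R$ be its Bayes risk. Below, $x_i$ denotes the first $s$ coordinates of the feature vector.

Write $p_i=\sigma(\langle x_i,\theta\rangle)$ and $T_i=\langle\hat\theta-\theta,x_i\rangle$. Integration by parts in $\theta$ gives
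$$s=\mathbb E\langle\hat\theta-\theta,\nabla\log\Pi(\theta)\rangle+\sum_i\mathbb E[T_i(y_i-p_i)].\tag{9}$$

Condition on $\theta$, all features, and all labels except $y_i$. Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation over the mechanism when $y_i=0$ and $y_i=1$. The conditional mean of $T_i(y_i-p_i)$ is $p_i(1-p_i)(\mathbb E_1T_i-\mathbb E_0T_i)$.

We have $|T_i|\le2B\sqrt s$. For $T$ equal to the positive or the negative part of $T_i$, Label-DP gives
$$|\mathbb E_1T-\mathbb E_0T|\le(e^\varepsilon-1)\min\{\mathbb E_0T,\mathbb E_1T\}+2B\sqrt s\,\delta.$$
Therefore $\mathbb E[T_i(y_i-p_i)]\le\frac\varepsilon2\mathbb E|T_i|+B\sqrt s\,\delta$.

Under Label-DP the estimate may depend arbitrarily on $x_i$, so we bound the $T_i$ jointly. Let $X$ be the $n\times s$ feature matrix. Since $s\le n$, we have $\mathbb E\|X\|_{\mathrm{op}}^2\lesssim n$ [20, Theorem 4.4.5]. Hence
$$\sum_i\mathbb E|T_i|\le\sqrt n\,\mathbb E\big[\|X\|_{\mathrm{op}}\|\hat\theta-\theta\|_2\big]\lesssim n\sqrt R.$$
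Substituting into (9) gives
$$s\le\sqrt R\,(\pi s/B+Cn\varepsilon)+n\delta B\sqrt s.$$
The last term is at most $s/2$, so $R\gtrsim\min\{1,s^2/n^2\varepsilon^2\}$.

The largest of the three lower bounds is $\gtrsim\mathfrak R$. ∎
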